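# A Fundamental Lemma for Data-Fused MPC with Nonlinear Fading-Memory Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-fused model predictive control (MPC) steers a known linear subsystem through an actuator described only by data. We allow nonlinear actuators of any order with summable fading memory. We assume one record with bounded noise, a closed convex prior, and measurement of the known subsystem's state. The record determines a convex set of mean outputs, the *guaranteed thrust set*. If the known subsystem is controllable and slow relative to the actuator, one fixed feedback tracks every trajectory driven from a given compact subset of the interior of this set. With a full-column-rank coupling, no larger set can be guaranteed, even by controllers that know the actuator. For the prior of all finite-memory actuators with given forgetting bounds, the set is a polytope computed from Hankel columns. This yields a quadratic-programming MPC with recursive feasibility, hard constraints and practical exponential convergence. Without time-scale separation, we give a Hautus-type test that is necessary and sufficient for global practical stabilization from the record. Finally, consider finitely many commands, exact data, and a prior that bounds only the memory $\ell$ and the output spread. The shortest record certifying a robustly achievable bounded state constraint then has exponential growth rate in $\ell$ equal to the topological entropy of the *known* subsystem.

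**Index Terms.** Data-driven control, model predictive control, nonlinear systems, data informativity.

## I. Introduction

Willems' fundamental lemma [1] describes all trajectories of a linear time-invariant (LTI) system through one sufficiently rich record. Gorbani et al. [2] combine it with a physical model in their Data-Fused MPC (DFMPC). In their application, the momentum dynamics of a flying humanoid are known and its jet turbines are represented by data. Their analysis requires LTI turbines and references well inside the constraints. The turbines are in fact nonlinear, and guarantees for that case are left open.

Existing nonlinear schemes assume smoothness and persistent excitation in closed loop [3], an approximate Koopman embedding [4], a kernel model [5], or a known parametrization [6]. They give sufficient conditions. Necessary and sufficient conditions are the subject of data informativity [7], [8], which is developed mainly for linear systems, as is data-driven cascade stabilization [9]. To our knowledge, what a noisy record of a nonparametric nonlinear actuator can guarantee has not been characterized.

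In this paper we characterize it by using the cascade structure of [2]. A combination of recorded responses is generally not a response of a nonlinear actuator. The known subsystem, however, accumulates its input, so it realizes convex combinations when responses are played in turn. We obtain three results.

1. **A fundamental lemma** (Theorem 1). Seen through a slow controllable subsystem, a convex class of fading-memory actuators acts as one ideal actuator whose range is the guaranteed thrust set. Proposition 1 computes this set for a finite-memory prior, and Proposition 2 gives the MPC guarantees.
2. **An exact stabilization test** (Theorem 2). It holds at every noise level and needs no time-scale separation. When it passes, a feedback that learns nothing online suffices, even if the actuator changes within the class at every feedback update.
3. **The price of instability** (Theorem 3). For finitely many commands, exact data and a prior on memory and output spread only, the entropy of the known subsystem sets the exponential growth rate of the shortest safe record.

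Apart from Corollary 1, convergence is to a neighbourhood whose size need not vanish with the noise. Remark 2 shows that this is unavoidable in our class. The schemes in [3]–[6] also cover plants without our cascade structure.

Several ingredients are classical. Sets of mean outputs appear in singular perturbation theory [10] and as rotation sets [11]. Steering towards a simulated guide by solving a game in each direction goes back to [12], [13]. The bounded-feedback theorem of Yang, Sontag and Sussmann [14] is the counterpart of Theorem 2 for a known static actuator. We also use Lipschitz envelopes [15], the Aho–Corasick automaton [16], a parametric Lyapunov equation [17], artificial equilibria [18], and counting arguments from invariance entropy [19].

## II. Background and Setting

### A. Preliminaries and notation

Let $\mathcal U$ be any set of admissible commands, with a distinguished *rest* command $u^\circ$. A *word* $\mathbf w$ is a finite sequence in $\mathcal U$. Its length is $|\mathbf w|$, and $\oplus$ denotes concatenation. The *history* at time $k$ is $\mathbf u_k=(\dots,u(k-1),u(k))$. An input starts *from rest* if $u(k)=u^\circ$ for $k<0$. The columns of the Hankel matrix $H_j(\mathbf u)$ are the words of length $j$ that occur in $\mathbf u$.

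Unmarked norms are Euclidean, $\mathbb B$ is the closed unit ball, and $C$ denotes a constant that may change between proofs. A family of systems is *uniformly ultimately bounded* (UUB) if there is a ball with the following property: from each bounded set of initial states, all trajectories have a common bound and lie in that ball after a common time.

### B. Modeling and Problem Statement

We consider the cascade

$$
\Sigma_1:\ x(k+1)=Ax(k)+Ey(k)+d,\qquad \Sigma_2:\ y(k)=F(\mathbf u_k). \tag{1}
$$

Here $A,E,d$ are known, $x\in\mathbb R^n$ is measured, and $F$ is an unknown map from histories to $\mathbb R^p$. The output $y$ need not be measured online.

**Assumption 1.**

1. Numbers $\eta_0\ge\eta_1\ge\dots\ge0$ with $\Gamma:=\sum_{j\ge1}\eta_j<\infty$ are known, and
$$\|F(\mathbf u)-F(\mathbf u')\|_\infty\le\eta_j\quad\text{whenever the last $j$ entries of $\mathbf u,\mathbf u'$ agree.}\tag{2}$$
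2. $F$ belongs to a known set $\mathcal F_0$ of maps satisfying (2). This *prior* is convex and closed in the topology of pointwise convergence.
3. A record of length $N\ge1$, taken from rest, satisfies $\|y^d(k)-F(\mathbf u^d_k)\|_\infty\le\epsilon$ for $0\le k<N$. ◁

Let $\mathcal F$ be the set of maps in $\mathcal F_0$ consistent with the record. It is convex, closed and uniformly bounded, hence compact by Tychonoff's theorem. If two inputs agree on $[0,T-1]$, then, whatever their pasts, (2) gives

$$
\sum_{k=0}^{T-1}\|y(k)-y'(k)\|_\infty\le\Gamma. \tag{3}
$$

**Remark 1.** Condition (2) holds for every uniformly contracting state-space model with bounded state and Lipschitz output, in any dimension. Delays, dead zones and quantizers are allowed. Admissible priors include all maps satisfying (2) and, for bounded $\mathcal U$, all LTI systems with a given exponential bound on the impulse response. A bounded direct input to $\Sigma_1$, as in [2], can be appended to $u$ and copied into $y$.

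**Definition 1 (Block feedback).** A block feedback is a map $\pi:\mathbb R^n\to\mathcal U^T$ with finitely many values. It is evaluated at times $0,T,2T,\dots$, and the selected word is applied over the next block. A property holds *robustly* if it holds uniformly over all initial histories and all outputs of the form $y(k)=F_i(\mathbf u_k)$ in block $i$, with arbitrary $F_i\in\mathcal F$. ◁

**Problem 1.** Under Assumption 1, determine which trajectories of $\Sigma_1$ can be tracked for every $F\in\mathcal F$, when $\Sigma_1$ can be globally stabilized in a practical sense, and how long the record must be. ◁

## III. Main Results

### A. The Proposed Scheme

**Definition 2 (Guaranteed thrust set).** The response to a periodic input is periodic. Let $\mathcal T(F)$ be the closed convex hull of the means of all such responses, and put $\mathcal T:=\bigcap_{F\in\mathcal F}\mathcal T(F)$. ◁

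Comparing any word with its periodic repetition and using (3), we obtain for every input

$$
\operatorname{dist}_\infty\Big(\frac1T\sum_{k=0}^{T-1}y(k),\ \mathcal T(F)\Big)\le\frac{\Gamma}{T}. \tag{4}
$$

We first compute $\mathcal T$ when $\eta_\ell=0$ for some $\ell\ge1$ and $\mathcal F_0$ contains all maps satisfying (2).

Prepend $\ell$ rest commands to the record. Let $\mathcal V$ consist of the empty word and the distinct columns of $H_1,\dots,H_\ell$ for this padded input. Then $|\mathcal V|\le1+\ell(N+1)$. Let $\operatorname{suf}(\cdot)$ denote the longest suffix that lies in $\mathcal V$. Form the graph on $\mathcal V$ with edges $s\to\operatorname{suf}(s\oplus a)$, $a\in\mathcal U$, and let $Z$ be its signed incidence matrix. All unrecorded commands lead to the empty word, so each vertex has at most $N+2$ successors.

Let $j(s,k)$ be the length of the longest common suffix of $s$ and $\mathbf u_k^d$, and define

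$$
f_i^-(s)=\max_k\big(y_i^d(k)-\epsilon-\eta_{j(s,k)}\big),\qquad
f_i^+(s)=\min_k\big(y_i^d(k)+\epsilon+\eta_{j(s,k)}\big).
$$

For $\sigma\in\{-,+\}^p$, let $Y^\sigma$ have one column per edge, equal to $(f_i^{\sigma_i}(s))_{i=1}^p$, where $s$ is the head of the edge.

**Proposition 1 (Representation from data).** *For this prior,*

$$
\mathcal T=\bigcap_{\sigma\in\{-,+\}^p}\big\{Y^\sigma g:\ g\ge0,\ \mathbf 1^\top g=1,\ Zg=0\big\}. \tag{5}
$$

*Proof.* Let $\mathsf d(\mathbf u,\mathbf u')=\eta_j$, where $j$ is the length of the longest common suffix, capped at $\ell$. This is a pseudometric, and (2) says that each component of $F$ is 1-Lipschitz for it. A common suffix of $\mathbf u$ and $\mathbf u_k^d$ of length at most $\ell$ lies in $\mathcal V$, so it is a suffix of $\operatorname{suf}(\mathbf u)$. Hence $\mathsf d(\mathbf u,\mathbf u^d_k)=\eta_{j(\operatorname{suf}(\mathbf u),k)}$.

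It follows that $F_i^\pm:=f_i^\pm\circ\operatorname{suf}$ are 1-Lipschitz and that $F_i^-\le F_i\le F_i^+$ for all $F\in\mathcal F$. At $\mathbf u_k^d$ we also have $F_i^-\ge y_i^d(k)-\epsilon$ and $F_i^+\le y^d_i(k)+\epsilon$. Thus each $F^\sigma:=(F_i^{\sigma_i})_i$ lies in $\mathcal F$.

For any $\xi\in\mathbb R^p$, a suitable $\sigma$ gives $\xi^\top F^\sigma\le\xi^\top F$ at all histories and for all $F\in\mathcal F$. Comparing support functions gives $\mathcal T=\bigcap_\sigma\mathcal T(F^\sigma)$.

Since $\mathcal V$ is closed under taking prefixes, $\operatorname{suf}(\mathbf u\oplus a)=\operatorname{suf}(\operatorname{suf}(\mathbf u)\oplus a)$. A periodic input therefore traces a closed walk. Conversely, repeating the commands along a cycle traces that cycle, because $\operatorname{suf}$ depends only on the last $\ell$ entries. Every nonnegative circulation is a nonnegative combination of cycles, so $\mathcal T(F^\sigma)$ is the set in braces. ∎

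For fixed $p$, the description (5) has size polynomial in $N$ and $\ell$. For independent single-output actuators, $\mathcal T$ is a box, possibly empty. Its $i$th side runs from the minimum cycle mean of $f_i^+$ to the maximum cycle mean of $f_i^-$.

We now return to a general prior. The controller has two parts. A quadratic program moves a nominal state $\bar x$ as if the actuator were ideal, and a block feedback keeps $x$ near $\bar x$.

Choose compact polytopes $\mathcal P\subset\operatorname{int}\mathcal T$ and $\bar{\mathcal X}\subset\mathbb R^n$. Let $\mathcal Z_s\subset\operatorname{int}(\bar{\mathcal X}\times\mathcal P)$ be a nonempty compact polytope of equilibria $\zeta^s=(x^s,y^s)$ of $\Sigma_1$. With $Q,S\succ0$ and $\zeta_i=(\bar x_i,\bar y_i)$, solve at each time $k$

$$
\begin{aligned}
J^\star(k)=\min\ &\sum_{i=0}^{L-1}\|\zeta_i-\zeta^s\|_Q^2+\|\zeta^s-\zeta_{\rm ref}(k)\|_S^2\\
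\text{s.t. }&\bar x_{i+1}=A\bar x_i+E\bar y_i+d,\quad \zeta_i\in\bar{\mathcal X}\times\mathcal P,\\
&\bar x_0=\bar x(k),\quad \bar x_L=x^s,\quad \zeta^s\in\mathcal Z_s.
\end{aligned}\tag{6}
$$

Set $\bar x(0)=x(0)$ and $\bar x(k+1)=\bar x_1^\star$.

### B. A Fundamental Lemma for the Cascade

Different actuators may need different inputs to produce the same point of $\mathcal T$. The first lemma removes this dependence.

Let $O$ be a linear isometry of a normed subspace $\mathcal S\subset\mathbb R^n$. Let $q(c,y)=c^\top By-\chi(c)$, with $B$ a matrix and $\chi$ Lipschitz. Define the *payoff* of a word by

$$J(c,F,\mathbf w)=\sum_{k=0}^{|\mathbf w|-1}q(O^kc,y(k)),$$

where $y$ is the response of $F$ to $\mathbf w$ from rest.

**Lemma 1 (One word for all actuators).** *Suppose that $\sup_{\mathbf w}J(c,F,\mathbf w)=\infty$ for every unit $c\in\mathcal S$ and every $F\in\mathcal F$. Then there is a finite set of words of a common length $T_0$ such that, for each unit $c$, one of them has payoff at least $2$ for all $F\in\mathcal F$ and all initial histories.*

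*Proof.* Choose $C\ge1$ so that each term of $J$ is bounded by $C$ and is $C$-Lipschitz in $c$ on the unit sphere. By (3), we may also require that a change of initial history changes $J$ by at most $C$. Then

$$
J(c,F,\mathbf w\oplus\mathbf w')\ge J(c,F,\mathbf w)+J(O^{|\mathbf w|}c,F,\mathbf w')-C. \tag{7}
$$

*Step 1: uniform linear growth.* The open sets $\{(c,F):J(c,F,\mathbf w)>C+1\}$ cover the compact product of the unit sphere and $\mathcal F$. Finitely many words suffice. Let their lengths be at most $T_1$, and let $\mathcal A$ be the finite set of commands they use.

Given $(c,F)$, concatenate these words, choosing each for the current rotated direction, and truncate at length $T$. By (7), the payoff is at least $T/T_1-1-C(T_1+1)$. With $\alpha=1/(8T_1)$, all large $T$ therefore satisfy

$$
\max_{\mathbf w\in\mathcal A^T}J(c,F,\mathbf w)\ge4\alpha T\qquad\text{for all }(c,F). \tag{8}
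$$

*Step 2: time sharing.* Call $t\ge0$ a return time if $\|O^t-I\|\le\alpha/C$. The powers of $O$ form a totally bounded set. Hence, for some $\tau$, each $O^t$ is within $\alpha/C$ of an $O^s$ with $0\le s\le\tau$. Every interval $[t-\tau,t]$ with $t\ge\tau$ thus contains a return time.

Fix $T$ satisfying (8) and $\alpha T\ge C(\tau+2)$, and fix $c$. The vectors $(J(c,F,\mathbf w))_{\mathbf w\in\mathcal A^T}$, $F\in\mathcal F$, form a compact convex set. By the minimax theorem, one probability distribution on $\mathcal A^T$ has expected payoff at least $4\alpha T$ for all $F$. Rational approximation gives arbitrarily long lists $\mathbf w_1,\dots,\mathbf w_K$ with

$$\sum_{i=1}^KJ(c,F,\mathbf w_i)\ge3\alpha TK\qquad\text{for all }F\in\mathcal F.$$

Play the list in order. After each word insert at most $\tau$ rest commands, so that the next word starts at a return time. For each word, the error in direction costs at most $\alpha T$. The padding and the two junctions cost at most $C(\tau+2)\le\alpha T$. The total payoff is at least $\alpha TK$ for every $F$.

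*Step 3: uniformity in $c$.* The function $\underline J(c,\mathbf w)=\min_FJ(c,F,\mathbf w)$ is continuous in $c$ and satisfies (7). By Step 2, its supremum over $\mathbf w$ is infinite. Repeating Step 1 for $\underline J$ gives a finite alphabet and a length $T_0$ with $\max_{\mathbf w}\underline J(c,\mathbf w)\ge C+2$ for all unit $c$. An arbitrary initial history costs at most $C$. ∎

The second lemma shows that authority along eigenvectors suffices, even with Jordan blocks. For a real matrix $\Phi$, let $\mathcal S(\Phi)$ be the space of real vectors in the span of the eigenvectors of $\Phi^\top$. If $\Phi$ is invertible, then $\mathcal S(\Phi^t)=\mathcal S(\Phi)$ for all integers $t\ge1$.

**Lemma 2 (Aiming along eigenvectors).** *Let all eigenvalues of $\Phi\in\mathbb R^{n\times n}$ have modulus one, and let $\kappa,W>0$. Consider $z(i+1)=\Phi(z(i)+v(i))$. The controller selects $c(i)\in\mathcal S(\Phi)$, after which $v(i)$ is arbitrary subject to*

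$$\|v(i)\|\le W,\qquad c(i)^\top v(i)\ge\kappa\|c(i)\|.$$

*Then there are an integer $m$ and a fixed rule that make the system UUB. The rule selects $c(i),\dots,c(i+m-1)$ from $z(i)$ at the times $i=0,m,2m,\dots$.*

*Proof. Step 1: authority in every direction.* Write $(\Phi^\top)^{-1}=OU=UO$, with $O$ semisimple and $U$ unipotent. Then $\mathcal S(\Phi)=\ker(U-I)$. After a change of coordinates, which alters only $\kappa$ and $W$, the matrix $O$ is orthogonal.

Given $b\in\mathbb R^n$, put $b_i=(\Phi^\top)^{-i}b$ and let $c(i)$ be the orthogonal projection of $b_i$ onto $\mathcal S(\Phi)$. The sequence $f(i)=U^ib$ is a polynomial in $i$ of degree less than $n$, and

$$\|b_i\|=\|f(i)\|,\qquad \|b_i-c(i)\|\le C_1\|(U-I)b_i\|=C_1\|f(i+1)-f(i)\|.$$

Therefore

$$b_i^\top v(i)\ge\kappa\|f(i)\|-(\kappa+W)C_1\|f(i+1)-f(i)\|.$$

Let $\mu=\max_{[0,m]}\|f\|\ge\|b\|$. Rescale $[0,m]$ to $[0,1]$ and use equivalence of norms on polynomials of degree less than $n$. This gives $\max_{[0,m]}\|f'\|\le C_2\mu/m$ and $\int_0^m\|f\|\ge m\mu/C_2$, with $C_2$ independent of $m$ and $b$. Hence

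$$\sum_{i<m}\|f(i+1)-f(i)\|\le C_2\mu,\qquad\sum_{i<m}\|f(i)\|\ge(m/C_2-C_2)\mu.$$

For a fixed large $m$, we obtain $\sum_{i<m}b_i^\top v(i)\ge\|b\|$ for every $b$.

Put $\Psi=\Phi^m$. Over $m$ steps, $z^+=\Psi z+\tilde v$ with $\tilde v=\Psi\sum_{i<m}\Phi^{-i}v(i)$. For any chosen $a\in\mathbb R^n$, taking $b=-\Psi^\top a$ enforces

$$\|\tilde v\|\le W',\qquad a^\top\tilde v\le-\kappa'\|a\|,$$

with fixed $W',\kappa'>0$.

*Step 2: a family of Lyapunov functions.* For $\rho\in[1/2,1)$, let

$$X=\sum_{j\ge1}\rho^j\Psi^{-j}(\Psi^{-j})^\top,\qquad P=P_\rho=X^{-1},\qquad V_\rho(z)=z^\top Pz.$$

Then $\Psi X\Psi^\top=\rho(I+X)$. Taking determinants gives $\det(I+P)=\rho^{-n}$, so $\|P\|\le\gamma:=\rho^{-n}-1$. Taking inverses gives $\rho P=\Psi^\top P(I+P)^{-1}\Psi$.

Choose $a=P\Psi z$. The inequalities $P\preceq P(I+P)^{-1}+P^2$ and $P^2\preceq\gamma(1+\gamma)P(I+P)^{-1}$ yield

$$V_\rho(z^+)\le\rho V_\rho(z)+\|a\|^2-2\kappa'\|a\|+\gamma W'^2,\qquad\|a\|^2\le\gamma(1+\gamma)V_\rho(z).$$

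Fix $\beta$ with $\gamma W'^2\le(1-\rho)\beta$ for all $\rho\in[1/2,1)$. Then fix $\rho_0$ with $\gamma(1+\gamma)\beta\le\kappa'^2$ for all $\rho\in[\rho_0,1)$. For these $\rho$, the bound $V_\rho(z)\le4\beta$ implies $\|a\|\le2\kappa'$, and hence

$$
V_\rho(z^+)-\beta\le\rho\,(V_\rho(z)-\beta). \tag{9}
$$

*Step 3: scheduling.* The matrix $P_\rho$ is continuous in $\rho$ and decreases to zero as $\rho\to1$. Choose $\rho_0<\rho_1<\dots\to1$ with $P_{\rho_j}\preceq2P_{\rho_{j+1}}$. The ellipsoids $\Omega_j=\{V_{\rho_j}\le4\beta\}$ are nested, and every bounded set lies in one of them.

At each update, use the smallest $j$ with $z\in\Omega_j$. By (9), this index never increases. If it stays at $j\ge1$, then $V_{\rho_j}\le2\beta$ after a number of updates depending only on $j$, which forces $z\in\Omega_{j-1}$. Thus $z$ reaches $\Omega_0$ in uniformly bounded time and lies there at all later updates. The states between updates are bounded because $v$ is. ∎

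Suppose now that $\Sigma_1$ is the zero-order-hold discretization, with period $h$, of

$$
\dot x=A_cx+E_cy+d_c,\qquad (A_c,E_c)\text{ controllable}. \tag{10}
$$

The class $\mathcal F$ is fixed in units of samples, so small $h$ means that the actuator is fast relative to (10). The matrix $A_c$ may be unstable.

Use controllability staircase coordinates $x=(x^1,\dots,x^r)$. In these coordinates $A_c$ is block upper Hessenberg, with subdiagonal blocks of full row rank. Only the first block of $E_c$ is nonzero, and it has full row rank. We call (10) an *integrator chain* if only the subdiagonal blocks of $A_c$ are nonzero. Put $D_h=\operatorname{diag}(hI,h^2I,\dots,h^rI)$.

**Theorem 1 (Fundamental lemma for the cascade).** *Let Assumption 1 hold.*

*(a) Let $\mathcal P\subset\operatorname{int}\mathcal T$ be nonempty and compact. There are $h_0,R>0$ and a block feedback $\pi$, all independent of $h$, with the following property. Let $h\le h_0$, let $\bar x$ be any trajectory of $\Sigma_1$ driven by values $\bar y(k)\in\mathcal P$, and put $z=D_h^{-1}(x-\bar x)$. If $\|z(0)\|\le1$, then the feedback $\pi(z)$ robustly ensures $\|z(k)\|\le R$ for all $k\ge0$. In particular,*

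$$\|x^j(k)-\bar x^j(k)\|\le Rh^j,\qquad j=1,\dots,r.$$

*For an integrator chain, this holds for every $h>0$.*

*(b) Let $E_c$ have full column rank, and let $\bar x$ solve (10) on $[0,t_f]$ with an integrable input $\bar y$. Suppose that for each $F\in\mathcal F$ there are periods $h\to0$ and inputs, both allowed to depend on $F$, with $\max_{kh\le t_f}\|x(k)-\bar x(kh)\|\to0$. Then $\bar y(t)\in\mathcal T$ for almost every $t$.*

*Proof.* (a) In the time $s=t/h$, the error obeys $dz/ds=M_hz+E_c(y-\bar y)$, where $M_h=hD_h^{-1}A_cD_h$. Block $(i,j)$ of $M_h$ is $h^{1+j-i}$ times that of $A_c$. Hence $M_h=M_0+O(h)$, where $M_0$ is the nilpotent subdiagonal part of $A_c$. For $h\le1$,

$$
z(k+1)=A_0z(k)+E_0(y(k)-\bar y(k))+\omega(k),\qquad\|\omega(k)\|\le Ch(1+\|z(k)\|), \tag{11}
$$

with $A_0=e^{M_0}$ and $E_0=\int_0^1e^{sM_0}ds\,E_c$. For an integrator chain, $\omega=0$ for every $h$.

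Every unit $c\in\mathcal S(A_0)=\ker M_0^\top$ satisfies $c^\top A_0^{-k-1}E_0=c^\top E_c\ne0$. Take $O=I$ and

$$q(c,y)=c^\top E_cy-\max_{\bar y\in\mathcal P}c^\top E_c\bar y.$$

Since $\mathcal P\subset\operatorname{int}\mathcal T(F)$, each pair $(c,F)$ admits a periodic input with positive mean payoff. So Lemma 1 applies.

Over $T_0$ samples, (11) has the form of Lemma 2 with $\Phi=A_0^{T_0}$ and

$$v=\sum_{k<T_0}A_0^{-k-1}\big(E_0(y(k)-\bar y(k))+\omega(k)\big).$$

There is $\bar\omega>0$ such that, if $\|\omega(k)\|\le\bar\omega$, the word assigned to $c$ gives $c^\top v\ge1$. Lemma 2 then provides a block feedback of length $mT_0$ and a bound $R$, valid for $\|z(0)\|\le1$ and all such disturbances.

Choose $h_0\le1$ with $Ch_0(1+R)\le\bar\omega$. If $\|\omega\|\le\bar\omega$ before time $k$, then $\|z(k)\|\le R$, and (11) gives $\|\omega(k)\|\le\bar\omega$. Induction proves (a).

(b) Fix $F$. Since $y$ is bounded, the continuous-time states converge uniformly to $\bar x$. Integrating (10) and using injectivity of $E_c$ gives $\int_t^{t'}y\to\int_t^{t'}\bar y$ for all $t<t'$. By (4), the mean of $\bar y$ over $[t,t']$ lies in $\mathcal T(F)$. This holds for all $F$, so the mean lies in the closed set $\mathcal T$. Lebesgue's differentiation theorem completes the proof. ∎

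**Remark 2 (The orders $h^j$ are sharp).** Take $r$ scalar integrators, the known actuator $y=u\in\{-1,\sqrt2\}$, and $\bar x=0$. The $j$th difference of $x^j(k)$ is $h^j$ times a fixed rational convex combination of $j$ consecutive outputs. This combination takes finitely many values, none of them zero. Every input therefore gives $\limsup_k|x^j(k)|\ge c_jh^j$ with $c_j>0$. Similar orders are familiar from sigma–delta modulation [20].

**Remark 3.** In general, $T_0$ comes from compactness. For the prior of Proposition 1 it is explicit. Given $\xi=E_c^\top c$, take the $F^\sigma$ that minimizes $\xi^\top F$ pointwise, and repeat a maximum-mean cycle of $\xi^\top F^\sigma$ from its best starting point. If $\mathcal P+[-\theta,\theta]^p\subset\mathcal T$, then (3) bounds the payoff below by $(T_0\theta-\Gamma)\|\xi\|_1$. Any $T_0>\Gamma/\theta$ thus supplies the positive margin that Lemma 2 needs.

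### C. Recursive Feasibility and Practical Exponential Stability

**Proposition 2.** *In the setting of Theorem 1(a), let $(A,E)$ be controllable and $L\ge n$. Let $\bar{\mathcal X}+RD_h\mathbb B\subset\mathcal X$, where $\mathcal X$ is the state constraint set. Apply (6) together with $\pi$, and suppose (6) is feasible at $k=0$. Then, robustly:*

*(a) For every reference sequence, (6) remains feasible, $u(k)\in\mathcal U$, and $x(k)\in\mathcal X$.*

*(b) Suppose the reference is constant for $k\ge k_0$, and let $\zeta_\star=(x_\star,y_\star)$ minimize $\|\zeta^s-\zeta_{\rm ref}\|_S^2$ over $\mathcal Z_s$. Then, for some $C>0$ and $\vartheta\in(0,1)$,*

$$\|x^j(k)-x_\star^j\|\le C\vartheta^{k-k_0}+Rh^j\qquad(k\ge k_0).$$

*Proof.* We use the argument of [18]. Shifting the optimizer and appending its equilibrium gives a feasible point at the next time, whatever the reference. Theorem 1(a) then proves (a).

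For (b), let $J_s^\star=\|\zeta_\star-\zeta_{\rm ref}\|_S^2$ and $V=J^\star-J_s^\star$. At the optimizer, put $e=\|\zeta_0-\zeta^s\|$ and $\Delta=\|\zeta^s-\zeta_{\rm ref}\|_S^2-J_s^\star$. The shifted point and strong convexity give

$$V(k+1)\le V(k)-\lambda_{\min}(Q)e^2,\qquad V\ge\Delta\ge\lambda_{\min}(S)\|\zeta^s-\zeta_\star\|^2.$$

The compact set $\mathcal Z_s$ lies in the interior of the constraints. By controllability, there is $\delta\in(0,1]$ such that, for $e,\alpha\le\delta$, the equilibrium $\zeta^s+\alpha(\zeta_\star-\zeta^s)$ can be reached feasibly with stage cost at most $C(e^2+\alpha^2\Delta)$. Hence

$$V\le Ce^2+(1-\alpha+C\alpha^2)\Delta.$$

Taking $\alpha=\min\{\delta,1/(2C)\}$ gives $V\le2Ce^2/\alpha$. For $e>\delta$, a bound of the same form holds because $V$ is bounded. Thus $V$ decays geometrically. Since $\|\zeta_0-\zeta_\star\|^2$ is at most a constant times $V$, Theorem 1(a) proves (b). ∎

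The reference may be unreachable or outside the constraints. The tightening is a fixed set, so (6) remains a convex quadratic program.

### D. An Exact Test for Global Stabilization

We return to (1), with no assumption on time scales. A *pulse* is an input from rest that differs from $u^\circ$ at finitely many times. Let $y^\circ$ be the output of $F$ at rest. For a pulse and $|\lambda|=1$, put

$$\hat y(\lambda)=\sum_{k\ge0}\lambda^{-k}(y(k)-y^\circ).$$

The series converges by (2).

**Theorem 2 (Hautus-type test).** *Under Assumption 1, the following are equivalent.*

*(a) For each $F\in\mathcal F$, some bounded set can be reached from every $x(0)$ by an input from rest. The set and the input may depend on $F$.*

*(b) The matrix $A$ has no eigenvalue outside the closed unit disk. Moreover, for every $F\in\mathcal F$:*

- *(H1) each real $\xi\neq0$ with $\xi^\top A=\xi^\top$ satisfies $\max_{y\in\mathcal T(F)}\xi^\top(Ey+d)>0$;*
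- *(H2) for each complex $\xi\ne0$ with $\xi^\top A=\lambda\xi^\top$, $|\lambda|=1$ and $\lambda\ne1$, some pulse satisfies $\xi^\top E\hat y(\lambda)\ne0$.*

*(c) One block feedback $\pi(x)$ makes (1) robustly UUB, also under all additive state disturbances bounded by some $\bar\omega>0$.*

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* If $\xi^\top A=\lambda\xi^\top$ with $|\lambda|\ge1$, then

$$
\lambda^{-T}\xi^\top x(T)=\xi^\top x(0)+\sum_{k<T}\lambda^{-k-1}\xi^\top(Ey(k)+d). \tag{12}
$$

Suppose (b) fails for some $F$ and $\xi$, scaled so that $\operatorname{Re}\xi\ne0$. Then the real part of the sum is bounded above, uniformly in $T$ and the input:

- If $|\lambda|>1$, this follows from boundedness of $y$.
- If (H1) fails, it follows from (4).
- If (H2) fails, replace the input by rest from time $T$ on. The resulting pulse has $\xi^\top E\hat y(\lambda)=0$. The terms of that series with $k\ge T$ have bounded sum by (3), so the terms with $k<T$ do too. The remaining part of (12) is a bounded geometric sum.

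By making $\operatorname{Re}\xi^\top x(0)$ sufficiently negative, we keep $|\xi^\top x(T)|$ above any prescribed level for all $T$ and all inputs. So (a) fails.

*(b) implies (c).* The Schur-stable part of $\Sigma_1$ is UUB because its input is bounded. We may therefore assume that all eigenvalues of $A$ have modulus one. On $\mathcal S(A)$, the map $O=(A^\top)^{-1}$ is an isometry for a suitable norm. Take $q(c,y)=c^\top A^{-1}(Ey+d)$, so that

$$J(c,F,\mathbf w)=c^\top\sum_{k<|\mathbf w|}A^{-k-1}(Ey(k)+d).$$

We verify the hypothesis of Lemma 1. Fix $F$ and a unit $c=\sum_\lambda\xi_\lambda$, where $\xi_\lambda^\top A=\lambda\xi_\lambda^\top$ and the $\lambda$ are distinct.

Suppose first that $\xi_1\ne0$. This vector is real, so (H1) gives a periodic input whose mean output $\bar y$ satisfies $\xi_1^\top(E\bar y+d)>0$. Average the payoff of its first $T$ samples over all cyclic shifts. By (3), the average is

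$$c^\top\sum_{k<T}A^{-k-1}(E\bar y+d)+O(1)=T\,\xi_1^\top(E\bar y+d)+O(1),$$

which tends to infinity.

Suppose next that $\xi_1=0$. For a pulse $\mathbf u$, define

$$I(\mathbf u)=\sum_{k\ge0}c^\top A^{-k-1}E(y(k)-y^\circ).$$

The payoffs of sufficiently long initial segments of $\mathbf u$ differ from $I(\mathbf u)$ by at most a constant independent of $\mathbf u$. It therefore suffices to show that $I$ is unbounded above.

Delaying $\mathbf u$ by $t$ samples changes its value to

$$\varphi(t)=\sum_{\lambda\ne1}\lambda^{-t-1}\xi_\lambda^\top E\hat y(\lambda).$$

By (H2), choose $\mathbf u$ so that some coefficient is nonzero. The bounded real sequence $\varphi$ then has mean zero and positive mean square, so $\limsup\varphi>0$.

Let $\mathbf u'$ be any pulse that is at rest from time $t_0$ on. Let $\mathbf u''$ equal $\mathbf u'$ before time $t>t_0$, and equal the delayed $\mathbf u$ from time $t$ on. By (2),

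$$|I(\mathbf u'')-I(\mathbf u')-\varphi(t)|\le C\sum_{j>t-t_0}\eta_j\longrightarrow0\qquad(t\to\infty).$$

Every pulse can thus be improved by $\frac12\limsup\varphi$, and $I$ is unbounded above.

Lemma 1 now supplies words of length $T_0$. Over such a word, $x^+=A^{T_0}(x+v)$, and $c^\top v$ is the payoff. It is at least $2$ without disturbances, and at least $1$ if $\bar\omega$ is small. Lemma 2 with $\Phi=A^{T_0}$ proves (c). ∎

Thus, for a convex prior, online learning cannot make a record sufficient for global practical stabilization if it was insufficient for a fixed block feedback. Convexity cannot be dropped. For $x^+=x\pm u$ with $|u|\le1$, each sign satisfies (a), but choosing the sign anew in each block defeats every block feedback.

For the prior of Proposition 1, condition (H1) need only be checked for the $2^p$ maps $F^\sigma$. For linear actuators, the residual error can also be removed.

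**Corollary 1 (Linear actuators of unknown order).** *Let $\mathcal U$ be compact and convex with $u^\circ=0$ in its interior, and let $d=0$. Let the prior consist of all maps $y(k)=\sum_{j\ge0}G_ju(k-j)$ with $\|G_j\|\le\bar g\varrho^j$, where $\varrho<1$. Write $G(\lambda)=\sum_jG_j\lambda^{-j}$. One causal controller achieves $x(k)\to0$ for all $x(0)$ and every fixed consistent $G$ if and only if $A$ has spectral radius at most one and*

$$\operatorname{rank}\,[\,A-\lambda I\quad EG(\lambda)\,]=n\qquad\text{for all }|\lambda|=1\text{ and all consistent }G.$$

*Proof.* Here $\mathcal T(F)=G(1)\mathcal U$ and $\hat y(\lambda)=G(\lambda)\hat u(\lambda)$, so the stated condition is Theorem 2(b). This proves necessity.

For sufficiency, run $\pi$ until $x$ lies in its ultimate ball at an update, and reset the clock. Then apply $u(k)=\vartheta^k\tilde u(k)$, where $\vartheta<1$ and $\pi$ generates $\tilde u$ from $\tilde x(k)=\vartheta^{-k}x(k)$. For $k<0$, put $\tilde u(k)=\vartheta^{-k}u(k)\in\mathcal U$. We obtain

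$$\tilde x(k+1)=\vartheta^{-1}A\tilde x(k)+E\sum_{j\ge0}\vartheta^{-j-1}G_j\tilde u(k-j).$$

For $\vartheta$ near one, this is (1) with a disturbance of norm at most $C(1-\vartheta)(1+\|\tilde x(k)\|)$. Theorem 2(c) and the induction used for (11) show that $\tilde x$ stays bounded when $1-\vartheta$ is small. Hence $x(k)\to0$. ∎

### E. Length of the Record

Theorem 2 rules out global guarantees when $A$ is exponentially unstable. On bounded sets, such instability has a precise cost in data. Define

$$\operatorname{ent}(A)=\sum_{|\lambda_i|>1}\log|\lambda_i|,$$

where the eigenvalues of $A$ are counted with multiplicity.

**Assumption 2.**

1. $\mathcal U$ is finite, $\epsilon=0$, and the true actuator $F_*$ depends only on its last $\ell_0$ commands.
2. For a given $\ell\ge\ell_0$, the prior consists of all maps that depend only on the last $\ell$ commands and whose range has $\infty$-norm diameter at most $\eta_0$. It contains $F_*$.
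3. $\mathcal X$ is bounded and $\mathcal X_0\subset\mathcal X$ is a ball of positive radius. If $F_*$ is known, some causal controller keeps $x$ in $\mathcal X$, from rest and every $x(0)\in\mathcal X_0$, under all additive state disturbances bounded by some $\delta>0$. ◁

Call a record of $F_*$ *safe* if one causal controller keeps the undisturbed state in $\mathcal X$, from rest and every $x(0)\in\mathcal X_0$, for each fixed consistent actuator. This controller may use all past states and outputs, so it may learn online. Let $N^\star(\ell)$ be the length of the shortest safe record.

**Theorem 3 (Entropy law).** *Under Assumption 2,*

$$\lim_{\ell\to\infty}\frac{\log N^\star(\ell)}{\ell}=\operatorname{ent}(A).$$

*Proof. Lower bound.* We may assume $\operatorname{ent}(A)>0$. There are values $y',y''$ of $F_*$ such that $E(y'-y'')$ has a nonzero component in the expanding spectral subspace of $A$. Otherwise that component of $x$ would not depend on the input, and it could not stay bounded from all of $\mathcal X_0$. Fix $\tau$, independent of $\ell$, with

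$$
\Big\|\sum_{j<\tau}A^jE(y'-y'')\Big\|>\operatorname{diam}\mathcal X. \tag{13}
$$

For $\ell\ge\tau$, take a safe record of length $N$ and its controller, and put $t=\ell-\tau+1$. If two initial states produce the same first $t$ commands under $F_*$, then $\|A^t(x-x')\|\le\operatorname{diam}\mathcal X$. Each word therefore serves a subset of $\mathcal X_0$ of outer measure at most $Ce^{-t\operatorname{ent}(A)}$. So the controller uses at least $c\,e^{t\operatorname{ent}(A)}$ words, with $c>0$ independent of $\ell$.

At most $N+1$ words of length $t$ occur in the record padded with rest. Suppose that $N+1<c\,e^{t\operatorname{ent}(A)}$. Then some initial state produces a word $\mathbf w$ that does not occur there. Define $F'$ to equal $y'$ whenever the last $\ell$ commands contain $\mathbf w$ as consecutive entries, and to equal $F_*$ otherwise. Define $F''$ in the same way with $y''$. Both maps lie in the prior and are consistent with the record.

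From that initial state, the three closed loops have the same states and commands up to the first time $k_0$ at which the history ends in $\mathbf w$. At the times $k_0,\dots,k_0+\tau-1$, the outputs of $F'$ and $F''$ are $y'$ and $y''$, whatever the controller does. By (13), one of the two states lies outside $\mathcal X$ at time $k_0+\tau$. This contradiction proves

$$N+1\ge c\,e^{(\ell-\tau+1)\operatorname{ent}(A)}.$$

*Upper bound.* Let $\mathcal K$ be the set of pairs $(x,s)$ reached in the disturbed closed loop of Assumption 2, where $s$ lists the preceding $\ell_0$ commands. From each pair in $\mathcal K$, some command keeps the successor in $\mathcal K$ under every disturbance of norm at most $\delta$.

Fix $T$. For each $s$, choose a maximal $\delta$-separated subset of $\{x:(x,s)\in\mathcal K\}$ in the metric $\max_{0\le k\le T}\|A^k(x-x')\|$. Bowen's formula for linear maps [21] bounds the size of any such separated subset of a fixed bounded set by $e^{T\operatorname{ent}(A)+o(T)}$.

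To each chosen pair, assign the word of length $T$ obtained by applying the above commands with zero disturbance. From any $\delta$-close state with the same $s$, this word keeps the trajectory within $\delta$ of the undisturbed one, and hence in $\mathcal K$. Add the word of $T$ rest commands. We obtain a library of $m_T\le e^{T\operatorname{ent}(A)+o(T)}$ words with which $\mathcal K$ can be kept invariant under $F_*$.

Let $b=\lceil\ell/T\rceil+1$. Record, one after another, all concatenations of $b$ library words. This takes $bTm_T^b$ samples. Every window of $\ell$ commands used by the library controller occurs in this record, so every consistent actuator responds exactly as $F_*$ does. The record is therefore safe, and

$$\limsup_{\ell\to\infty}\frac{\log N^\star(\ell)}{\ell}\le\frac{\log m_T}{T}.$$

Letting $T\to\infty$ completes the proof. ∎

Identifying a nonconstant actuator in this prior takes at least $|\mathcal U|^\ell$ samples. The exponent for safe control depends neither on $\mathcal U$ nor on $F_*$, and it vanishes for integrator chains. The lower bound covers every experiment. The upper bound shows that a short record exists, but its construction uses $F_*$.

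## IV. Case Study: Vertical Flight

We illustrate the results analytically on $\ddot q=y-w$, where $q$ is altitude and $y$ and $w$ are thrust and weight per unit mass. This is an integrator chain. Theorem 1 therefore applies at every sampling period, with velocity error $Rh$ and altitude error $Rh^2$.

### A. A Nonlinear Turbine

Let $y(k+1)=y(k)+\psi\big(\phi(u(k))-y(k)\big)$. The throttle map $\phi:\mathcal U\to[0,y_{\max}]$ is unknown and arbitrary. The unknown function $\psi$ satisfies $\psi(0)=0$ and has difference quotients in $[1-\varrho,1]$, with $0<\varrho<1$ known. This allows different spool-up and spool-down rates.

The model contracts with factor $\varrho$, so (2) holds with $\eta_0=y_{\max}$ and $\eta_j=y_{\max}\varrho^{j-1}$ for $j\ge1$. Take all maps satisfying (2) as the prior. Hold a low and a high command for $j$ samples each, and let $y_{\rm lo}$ and $y_{\rm hi}$ be the final readings. Comparison with constant inputs gives

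$$[\,y_{\rm lo}+\epsilon+\eta_j,\ \ y_{\rm hi}-\epsilon-\eta_j\,]\subset\mathcal T.$$

If $w$ lies in the interior of this interval, Theorem 2 gives global practical stabilization, and $\mathcal P$ in (6) can be chosen around $w$. Two step responses suffice, with no rank condition and no online update.

### B. An Actuator without a Hover Equilibrium

Let $\mathcal U=\{0,1\}$, $u^\circ=0$ and $w=1/4$. Let $y(k)=u(k)(1-u(k-1))$, so that thrust is produced only on a stroke. Every constant command gives zero thrust, and the cascade has no equilibrium.

Use the prior of Proposition 1 with $\ell=2$ and $\eta_0=\eta_1=2$. Suppose the input $(0,1,1,0)$ gives the readings $(0,1,0,0)$. All four windows of length two have then been recorded, and

$$\mathcal T(F^-)=[-\epsilon,\ \tfrac12-\epsilon],\qquad\mathcal T(F^+)=[\epsilon,\ \tfrac12+\epsilon].$$

By Theorem 2, these four samples guarantee global practical stabilization if and only if $\epsilon<1/4$.

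## V. Conclusion

For fading-memory actuators with a closed convex prior, the guaranteed thrust set takes the role that the Hankel column space has in linear DFMPC. For a slow controllable subsystem with full-column-rank coupling, it describes the trackable trajectories up to its boundary, and it supports a convex MPC with hard constraints. Global practical stabilization has an exact test at every noise level and needs no online learning. In the finite-command, noise-free setting, the entropy of the known subsystem gives the growth rate of the shortest safe record. Explicit constants for general priors, nonlinear known dynamics, and coupling from $\Sigma_1$ back to $\Sigma_2$ remain open.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[2] D. Gorbani, M. Elobaid, G. L'Erario, H. A. O. Mohamed, and D. Pucci, "Data-fused MPC with guarantees: Application to flying humanoid robots," arXiv:2509.10353, 2025.

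[3] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Linear tracking MPC for nonlinear systems, Part II: The data-driven case," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] A. Taghieh and S. Park, "Stability guarantees for data-driven predictive control of nonlinear systems via approximate Koopman embeddings," arXiv:2603.17089, 2026.

[5] W. Liu, Y. Li, G. Wang, and L. Xie, "Data-driven kernel-based predictive control with stability and robustness guarantees," arXiv:2607.02851, 2026.

[6] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[7] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[8] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

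[9] J. Mao, E. Williams, T. Mylvaganam, and G. Scarciotti, "One equation to rule them all, Part I: Direct data-driven cascade stabilisation," arXiv:2508.17248, 2025.

[10] V. Gaitsgory, "Suboptimization of singularly perturbed control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[11] K. Ziemian, "Rotation sets for subshifts of finite type," *Fund. Math.*, vol. 146, 1995.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] Y. Yang, E. D. Sontag, and H. J. Sussmann, "Global stabilization of linear discrete-time systems with bounded feedback," *Syst. Control Lett.*, vol. 30, 1997.

[15] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[16] A. V. Aho and M. J. Corasick, "Efficient string matching: An aid to bibliographic search," *Commun. ACM*, vol. 18, 1975.

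[17] B. Zhou, Z. Lin, and G.-R. Duan, "A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems," *Automatica*, vol. 45, 2009.

[18] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[19] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[20] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[21] R. Bowen, "Entropy for group endomorphisms and homogeneous spaces," *Trans. Amer. Math. Soc.*, vol. 153, 1971.
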